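\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Off-Policy Value Iteration for Linear Periodic Systems: An Arithmetic Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The off-policy value iteration algorithm of Pang and Jiang learns a controller for a continuous-time linear periodic system by regression on $N$ Fourier harmonics. This paper asks whether its output improves as $N$ grows, for exact data collected in equally spaced episodes that start from rest under a sum of sinusoids. The excitation hypothesis of the existing convergence theorem is shown to be unsatisfiable at a fixed sampling interval. The answer depends instead on the ratio $\rho$ of the episode spacing to the period. Suppose that $\rho$ is irrational, that the plant is detectable and controllable within an episode, and that enough frequencies are drawn at random. Then, with enough episodes and iterations, the learned gain converges in $L^2$ at the rate of Fourier approximation. The excitation level has exact order $N^{-2}$, and for almost every $\rho$ a nondecreasing number $E(N)$ of episodes attains this order if and only if $\sum 1/E(N)<\infty$. If $\rho$ is rational, then for a residual set of smooth plants in every dimension, long experiments give a full-rank data matrix for each $N$, and yet the learned gain is destabilizing for infinitely many $N$. This last result assumes infinitely many nonresonant frequencies per input channel, at least three sampling phases, a constant input weight and a positive definite state weight.
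\end{abstract}

\section{Introduction}
Adaptive dynamic programming (ADP) replaces the model in a Riccati iteration by a linear regression on integrals of measured signals. For linear time-invariant systems the regression has finitely many unknowns, and a rank condition makes it exact. This is the basis of both off-policy policy iteration \cite{JJ} and off-policy value iteration (VI) \cite{BJ}. For continuous-time linear periodic (CTLP) systems the unknowns are functions of time. Pang and Jiang \cite{PJ} expanded them in $N$ Fourier harmonics and obtained a VI algorithm that needs no stabilizing initial gain. Policy iteration methods for the same class of systems are given in \cite{PJM,Bias}.

When the result is unsatisfactory, the natural remedy is to increase $N$. The justification is \cite[Theorem 2]{PJ}, which assumes bounded states and a lower bound, independent of $N$, on the smallest eigenvalue of the normalized Gram matrix of the data. We show in Lemma~\ref{lem:vac} that no experiment with a fixed sampling interval satisfies this hypothesis. The regression becomes ill-conditioned as its truncation error shrinks, and it is not evident which effect wins. Do more harmonics give a better controller?

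We answer this question for the unmodified algorithm, when exact data are collected in equally spaced episodes that start from rest under a sum of sinusoids. Let $\rho$ be the ratio of the episode spacing to the period.
\begin{enumerate}
\item Let $\rho$ be irrational, let the plant be detectable and controllable within an episode, and let each input channel carry at least $2n+6$ random frequencies, where $n$ is the state dimension. With enough episodes and iterations, the error is bounded by a constant multiple of Fourier truncation errors (Theorem~\ref{thm:pos}). The plant need only be continuous.
\item In this setting the best excitation level has order $N^{-2}$. The number of episodes needed to reach it obeys a Khinchin-type law. It can be linear in $N$, for a suitable input, exactly when $\rho$ is badly approximable (Theorem~\ref{thm:size}).
\item Let $\rho$ be rational, with at least three sampling phases, infinitely many nonresonant frequencies per channel, a constant input weight and a positive definite state weight. For a generic smooth plant, in the sense of Baire, each $N$ has a positive excitation level. Nevertheless the learned gains produce arbitrarily large closed-loop characteristic multipliers (Theorem~\ref{thm:neg}). Hence the theorem in \cite{PJ} cannot be repaired by letting its excitation constant depend on $N$.
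\end{enumerate}

Several earlier works are related. Loss of conditioning under enlargement of the basis was observed numerically in continuous-time ADP in \cite{WS}. Exciting signals for a fixed basis are designed in \cite{Karg}. The harmonic identification method of \cite{VRID} also regresses on $N$ harmonics. Its coefficient error bound \cite[Corollary 2]{VRID} contains the inverse of a data matrix whose growth with $N$ is not estimated. To our knowledge, no convergence theorem for the algorithm of \cite{PJ} as $N\to\infty$ has been proved from conditions on the plant and the input. The classical examples of off-policy divergence \cite{TVR} concern an unstable iteration on a fixed basis. Here the iteration is well behaved, but it solves the optimal control problem of a different plant. The failure also differs from pathological sampling \cite{KHN}, which requires a special relation among the eigenvalues of the plant. Least-squares projection can diverge for abstract ill-posed problems \cite{Seid}. Our positive result uses Natterer's method of combining a negative-norm estimate with an inverse inequality \cite{Nat}, together with large sieve inequalities \cite{MV,Gal}.

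Section~\ref{sec:form} describes the experiment and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives an example in closed form, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\textbf{Notations}: $\mathbb S^n$ is the space of real symmetric matrices of order $n$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$, and $\top$ denotes transposition without conjugation. The distance from $y\in\mathbb R$ to $\mathbb Z$ is $\langle y\rangle$. Periodic means $T$-periodic, $\omega=2\pi/T$, and the phase of $t$ is $t$ modulo $T$. For a periodic $g$ with complex Fourier coefficients $g_k$, put $\|g\|_j^2=\sum_k(1+k^2)^j\|g_k\|^2$ for $j=-1,0,1$. Trigonometric polynomials of degree at most $N\ge1$ form the space $\cT_N$. The Fourier truncation onto $\cT_N$ is $\Pi_N$, and $e_N(g)=\|g-\Pi_Ng\|_0$.

\section{Problem Formulation and Preliminaries}\label{sec:form}
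Consider the plant
\begin{equation}\label{eq:sys}
\dot x=A(t)x+B(t)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
\end{equation}
with transition matrix $\Phi$ and cost $\int_0^\infty(|Cx|^2+u^\top Ru)\,dt$. The matrices $A,B,C$ are continuous and periodic, and $R$ is Lipschitz, periodic and positive definite. If $(A,B)$ is stabilizable and $(A,C)$ is detectable, the periodic Riccati equation (PRE)
\begin{equation}\label{eq:pre}
-\dot P=A^\top P+PA+C^\top C-PBR^{-1}B^\top P
\end{equation}
has a unique periodic solution $P^*\ge0$. It is stabilizing, it gives the optimal cost, and it attracts the solution with terminal value $0$ in backward time \cite[Lemma 1, Theorem 1]{PJ}. The object to be learned is
\[
f^*=(H^*,K^*)=(A^\top P^*+P^*A,\ R^{-1}B^\top P^*),
\]
and the optimal control is $u=-K^*x$.

The experiment has $E$ episodes. Each consists of $L$ consecutive windows of length $\Delta$, so it lasts $D=L\Delta$, and there are $M=LE$ windows $I_j$ in total. Episode $k=0,\dots,E-1$ starts from $x=0$ at time $\tau_k=k\Lambda$, where $\Lambda\ge D$. Restarts keep the state bounded without a stabilizing gain, as in \cite[Remark 3]{PJ}, but here they follow a schedule. Put
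\[
\rho=\Lambda/T .
\]
The choice $\Lambda=D$ gives the uniform sampling grid $j\Delta$. An integer $\rho$ means that all episodes start at the same phase, for instance at a fixed rotor angle.

\begin{assumption}\label{as:plant}
$(A,B)$ is controllable on every interval of length $D$, and $(A,C)$ is detectable.
\end{assumption}
For a controllable periodic pair, the first condition holds as soon as $D\ge nT$ \cite{Bru}. Controllability cannot be weakened to stabilizability, because data generated from rest stay in the reachable subspace.

The input is the sum of $\ell\le\infty$ sinusoids,
\begin{equation}\label{eq:input}
u(t)=\sum_{0<|a|\le\ell}v_ae^{\ii\nu_at},\qquad \nu_{-a}=-\nu_a,\quad v_{-a}=\bar v_a .
\end{equation}
Each $v_a$ is a nonzero complex multiple of a coordinate vector, which specifies its channel. We require $\sum|v_a|<\infty$, and that the $\nu_a$ be real, distinct and bounded. Write $z=(x,u)$, and let $z_a(t;\tau)$ be the response to $u_a(t)=v_ae^{\ii\nu_at}$ with $x(\tau)=0$. Put $y_a(t;\tau)=e^{-\ii\nu_a\tau}z_a(t;\tau)$. For $r\le\ell$, let $\Omega_r$ be the list consisting of $0$ and one entry $\nu_a+\nu_b$ for each pair $a\le b$ with $0<|a|,|b|\le r$ and $a+b\ne0$.

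\begin{definition}
The input \eqref{eq:input} is called
\begin{enumerate}
\item \emph{nonresonant}, if the entries of $(\Lambda/2\pi)\Omega_\ell$ are distinct modulo $\mathbb Z+\rho\mathbb Z$;
\item \emph{complete}, if each channel has infinitely many frequencies;
\item \emph{steering}, if there is a finite $r_0$ such that, for every $\tau$, the vectors $(v_a,y_a(\tau+D;\tau))$, $1\le a\le r_0$, span $\mathbb C^{n+2m}$.
\end{enumerate}
\end{definition}

Such inputs can be produced without knowing the plant.
\begin{lemma}\label{lem:input}
Under Assumption~\ref{as:plant}, every complete input is steering. If the $\nu_a$, $a>0$, are drawn independently from a density on a bounded interval, with at least $2n+6$ in each channel, then the input is almost surely nonresonant and steering.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We now recall the algorithm. For a continuous periodic pair $f=(H,K)$ with values in $\mathbb S^n\times\mathbb R^{m\times n}$, define $\cS f\in\mathbb R^M$ by
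\[
(\cS f)_j=\int_{I_j}z^\top Q_fz\,dt,\qquad
Q_f=\begin{bmatrix}H&K^\top R\\ RK&0\end{bmatrix}.
\]
The data matrix $\Theta$ of \cite{PJ} represents $\cS$ on $\cT_N$ in the basis $1,\cos k\omega t,\sin k\omega t$. The norm of the coefficient vector of $f$ lies between $\|f\|_0$ and $\sqrt2\|f\|_0$. The \emph{excitation level} is
\[
\alpha_{N,M}=\lambda_{\min}(\Theta^\top\Theta/M).
\]
Differentiation of $x^\top Yx$ along \eqref{eq:sys} gives the following.
\begin{fact}\label{fact}
For a periodic $C^1$ function $Y$ with values in $\mathbb S^n$, let
\[
f_Y=(\dot Y+A^\top Y+YA,\ R^{-1}B^\top Y).
\]
Then $(\cS f_Y)_j$ is the increment of $x^\top Yx$ over $I_j$.
\end{fact}
For a constant $P\in\mathbb S^n$, the vector $\Gamma P:=\cS f_P$ is therefore known from the data. Let $\hat f_P=(\hat H_P,\hat K_P)\in\cT_N$ have the coefficient vector $\Theta^\dagger\Gamma P$, so that it minimizes $|\cS f-\Gamma P|$ over $\cT_N$. The algorithm solves
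\begin{equation}\label{eq:vi}
\begin{split}
-\dot{\hat P}(s)={}&\hat H_{\hat P(s)}(s)+C^\top(s)C(s)\\
&-\hat K_{\hat P(s)}^\top(s)R(s)\hat K_{\hat P(s)}(s),\qquad\hat P(s_f)=0,
\end{split}
\end{equation}
backward on $[0,s_f]$. Its output $\bar f=(\bar H,\bar K)\in\cT_N$ is the least-squares fit of $s\mapsto\hat f_{\hat P(s)}(s)$ on $[0,\bar s]$. Throughout, $s_f\ge2T$, and $\bar s\in[T,s_f/2]$ is arbitrary.

\begin{remark}
In \cite{PJ} the differential equation is written for the coefficient vector. Its solution is $\Theta^\dagger\Gamma\hat P(s)$, as one sees by applying $\Theta^\dagger\Gamma$ to \eqref{eq:vi}. The integration and the final fit are discretized there. With the other parameters fixed, the discretized output tends to $\bar f$ as the step size tends to zero.
\end{remark}

Two published results will be used.
\begin{lemma}[Montgomery and Vaughan \cite{MV}]\label{lem:mv}
If finitely many real numbers $\theta_j$ satisfy $\langle\theta_j-\theta_{j'}\rangle\ge\gamma>0$ for $j\ne j'$, then for all complex $d_j$,
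\[
\Bigl|\sum_{k=0}^{E-1}\Bigl|\sum_jd_je^{2\pi\ii k\theta_j}\Bigr|^2-E\sum_j|d_j|^2\Bigr|\le\frac1\gamma\sum_j|d_j|^2 .
\]
\end{lemma}
\begin{lemma}[Khinchin, see {\cite[Chapter 2]{Har}}]\label{lem:kh}
If $\psi>0$ is nonincreasing and $\sum_q\psi(q)=\infty$, then for almost every $\rho$ there are infinitely many integers $q\ge1$ with $\langle q\rho\rangle<\psi(q)$.
\end{lemma}

Below, $c$ is a positive constant that may change from line to line. It may depend on the plant, the weights, the input, $\Delta$ and $L$. It never depends on $N$, $E$, $\Lambda$, $s_f$, $\bar s$ or $f$.

\section{Convergence and Divergence of Value Iteration as the Number of Harmonics Grows}\label{sec:main}
Assumption 2 of \cite{PJ} requires $\alpha_{N,M}\ge\alpha>0$ and $|x|\le\bar x$ for all large $M$, with $\alpha$ and $\bar x$ independent of $N$. The first lemma excludes this for any fixed $\Delta$. It is not restricted to the experiment of Section~\ref{sec:form}.

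\begin{lemma}\label{lem:vac}
For any data on $M$ windows of length $\Delta$ with $|x|\le\bar x$,
\[
\alpha_{N,M}\le\frac{\bar x^4\Delta(\Delta+T)}{4N}.
\]
\end{lemma}
\begin{proof}
Let $\phi_j$ be the periodization of $x_1^2\mathbf 1_{I_j}$. Then $\int_0^T\phi_j^2\le\bar x^4\Delta\lceil\Delta/T\rceil$. Consider the $2N$ columns of $\Theta$ that belong to the nonconstant harmonics of $H_{11}$. Their entries in row $j$ are $\int_0^T\phi_j\cos k\omega t\,dt$ and $\int_0^T\phi_j\sin k\omega t\,dt$. By Bessel's inequality, their squares sum to at most $(T/2)\int_0^T\phi_j^2$. The smallest eigenvalue of $\Theta^\top\Theta/M$ is at most the mean of the corresponding $2N$ diagonal entries.
\end{proof}

The rest of this section proceeds as follows. We first show that the algorithm solves the optimal control problem of whichever plant the regression approximates. We then show that this is the true plant when $\rho$ is irrational, and count the episodes needed. Finally we exhibit other plants that the regression approximates when $\rho$ is rational.

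For a scalar periodic $C^1$ function $\beta$, put
\begin{gather*}
A_\beta=\beta A+\tfrac12\dot\beta I,\qquad B_\beta=\beta B,\\
\delta_\beta=\max_{\|P\|=1}\|\hat f_P-f_{\beta P}\|_0 .
\end{gather*}
Since $f_{\beta P}=(A_\beta^\top P+PA_\beta,R^{-1}B_\beta^\top P)$, the number $\delta_\beta$ measures the distance from the regression to the plant $(A_\beta,B_\beta)$. The true plant corresponds to $\beta=1$.

\begin{lemma}\label{lem:rob}
Let $(A_\beta,B_\beta)$ be stabilizable and $(A_\beta,C)$ detectable, with optimal pair $f^*_\beta=(H^*_\beta,K^*_\beta)$. There are $\bar\delta,\kappa,c_\beta>0$, depending only on $(A_\beta,B_\beta,C,R)$, such that if $\delta_\beta\le\bar\delta$, then \eqref{eq:vi} has a solution on $[0,s_f]$ for every $s_f$, and
\[
\|\bar f-f^*_\beta\|_0\le c_\beta\bigl(\delta_\beta+e_N(f^*_\beta)+e^{-\kappa s_f}\bigr).
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

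For positive integers $r\le\ell$ and $c_1$, let $\gamma(N)$ be the least distance modulo $1$ between two entries of the list
\begin{equation}\label{eq:list}
(\lambda+k\omega)\Lambda/2\pi,\qquad\lambda\in\Omega_r,\quad|k|\le c_1N .
\end{equation}
If $\rho$ is irrational and the input is nonresonant, then $\gamma(N)>0$ for every $N$. Put
\[
\varepsilon_N=e_N(A)+e_N(R^{-1}B^\top)+e_N(f^*),
\]
which tends to zero.

\begin{theorem}\label{thm:pos}
Let Assumption~\ref{as:plant} hold and let the input be steering. There are finite $r,c_1,N_0$ and $\kappa>0$, independent of $\Lambda$, such that
\begin{equation}\label{eq:enough}
E\,\gamma(N)\ge2
\end{equation}
implies $c^{-1}N^{-2}\le\alpha_{N,M}\le cN^{-2}$. If also $N\ge N_0$, then \eqref{eq:vi} has a solution for every $s_f$, and
\begin{equation}\label{eq:rate}
\|\bar f-f^*\|_0\le c\,(\varepsilon_N+e^{-\kappa s_f}).
\end{equation}
In particular, if $\rho$ is irrational and the input is nonresonant, these conclusions hold for each $N\ge N_0$ and all sufficiently large $E$.
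\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The ill-conditioning costs no power of $N$ in \eqref{eq:rate}, and $N_0$ does not depend on $s_f$. The monodromy matrix is continuous in the $L^2$ norm of the gain, so $\bar K$ is stabilizing once the right side of \eqref{eq:rate} is small. If $A$ and $B$ are Lipschitz, then $\varepsilon_N\le c/N$ and $\sup_t\|f^*-\Pi_Nf^*\|\le cN^{-1/2}$. Since $\sup_t\|g\|\le\sqrt{2N+1}\|g\|_0$ on $\cT_N$, it follows that
\[
\sup_t\|\bar f(t)-f^*(t)\|\le c\,(N^{-1/2}+N^{1/2}e^{-\kappa s_f}).
\]
This gives the uniform convergence sought in \cite{PJ}, provided $s_f\ge\kappa^{-1}\log N$.
\end{remark}

Next, let the number of episodes be a nondecreasing function $E(N)$. Call it \emph{adequate} if $\liminf_NN^2\alpha_{N,LE(N)}>0$. Recall that $\rho$ is \emph{badly approximable} if $\inf_{q\ge1}q\langle q\rho\rangle>0$. Quadratic irrationals are examples.

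\begin{theorem}\label{thm:size}
Let Assumption~\ref{as:plant} hold.
\begin{enumerate}[label=\alph*)]
\item For every input \eqref{eq:input} and every integer $1\le q\le N$ with $\langle q\rho\rangle\le1/((2L+2)E)$, we have $\alpha_{N,M}\le cq/N^3$.
\item Fix a steering input for which the entries of $\Omega_\ell$ are distinct modulo $\omega$. If $\sum_N1/E(N)<\infty$, then for almost every $\Lambda$, condition \eqref{eq:enough} holds for all large $N$, and $E(\cdot)$ is adequate. If the sum diverges, then for almost every $\Lambda$, $E(\cdot)$ is not adequate.
\item A function $E(N)=O(N)$ can be adequate only if $\rho$ is badly approximable. In that case there is a finite steering input, depending on the plant, for which some $E(N)=O(N)$ satisfies \eqref{eq:enough}.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}
Thus, for almost every spacing, $N(\log N)^{1+\eta}$ episodes are adequate for each $\eta>0$, while $N\log N$ episodes are not. Linear growth is the least possible, since $\Theta$ has more than $2N$ columns.

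We turn to rational $\rho$. The set $\Sigma$ of phases of the right endpoints $k\Lambda+l\Delta$, with $k\ge0$ and $1\le l\le L$, is then finite.

\begin{assumption}\label{as:rat}
$\rho$ is rational, $\Sigma$ has at least three elements, the input is complete and nonresonant, $R$ is constant, and $C^\top C>0$.
\end{assumption}

If $\beta=1$ on $\Sigma$, Fact~\ref{fact} gives
\begin{equation}\label{eq:alias}
\cS f_{\beta P}=\cS f_P .
\end{equation}
So $f_P$ is one of many exact solutions of the untruncated regression, and the Fourier basis may favor another. Let $\mathcal B$ be the set of products $\beta=gp$ with $\beta=1$ on $\Sigma$, where $g\in\cT_1$ and $p$ is a positive trigonometric polynomial. The factor $g$ allows $\beta$ to change sign.

For a smooth pair put $B_{[0]}=B$ and $B_{[k+1]}=AB_{[k]}-\dot B_{[k]}$. The \emph{rank condition} holds at $t$ if $[B_{[0]},\dots,B_{[n-1]}](t)$ has rank $n$. It implies controllability on every interval containing $t$ \cite{SM}.

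\begin{lemma}\label{lem:exact}
Let Assumption~\ref{as:rat} hold. For every plant and every $N$, $\Theta^\top\Theta/M$ and $\Theta^\top\Gamma/M$ have limits as $E\to\infty$, which depend continuously on $(A,B)$ in the uniform norm. Denote the first limit by $\mathcal G_N$.

Let $A_0,B_0\in\cT_d$, $d\ge1$, satisfy the rank condition at some time, and let $A_0-\eta\cos(d\omega t)I$ have degree less than $d$ for some $\eta\ne0$. Let $p$ be a positive trigonometric polynomial. Let $\epsilon\ne0$ be real, with $2\epsilon/\dot p(t_*)\notin\mathbb Z$ at each simple complex zero $t_*$ of $p$. Then for the plant
\begin{equation}\label{eq:special}
A=A_0+(\epsilon/p)I,\qquad B=B_0,
\end{equation}
$\mathcal G_N$ is nonsingular for all $N\le\deg p+d+1$. If $N=\deg p+d+1$ and $\beta=gp\in\mathcal B$ with $g\in\cT_1$, then $\hat f_P=f_{\beta P}$ for all large $E$, with zero residual.
\end{lemma}
\begin{proof}
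See the Appendix.
\end{proof}

Every sufficiently small $\epsilon\ne0$ is admissible. An arbitrarily small perturbation of the plant can therefore select the function $\beta$ that the regression returns. This leads to the main negative result. Let $\mathcal X$ be the Fr\'echet space of $C^\infty$ periodic pairs $(A,B)$. A residual subset of $\mathcal X$ is one that contains a countable intersection of open dense sets. It is dense by Baire's theorem.

\begin{theorem}\label{thm:neg}
Let Assumption~\ref{as:rat} hold, and let $n,m\ge1$. There is a residual set of plants in $\mathcal X$, each with the following properties.
\begin{enumerate}[label=\alph*)]
\item Assumption~\ref{as:plant} holds, the input is steering, and $\lim_{E\to\infty}\alpha_{N,LE}>0$ for every $N$.
\item For every $\beta\in\mathcal B$, $\liminf_{N\to\infty}\lim_{E\to\infty}\delta_\beta=0$.
\item For every $\mu>1$ there are infinitely many $N$ such that, for all sufficiently large $E$ and $s_f$, equation \eqref{eq:vi} has a solution and $A-B\bar K$ has a characteristic multiplier of modulus greater than $\mu$.
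\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Open-loop stable plants form an open subset of $\mathcal X$, so Theorem~\ref{thm:neg} applies to a dense set of them. A small regression residual does not rule out the failure. Indeed, $|(\cS f)_j|\le c\|f\|_0$, so the root mean square residual is at most $c\,e_N(f_P)$. For these plants this decays faster than every power of $N$.
\end{remark}

\begin{remark}
There is no conflict with the simulations in \cite{PJ}. The plant there is a trigonometric polynomial of degree three, so for $N\ge3$ the regression is exact whenever $\Theta$ has full column rank. For such plants a rational $\rho$ causes a loss of rank instead. Let $A,R^{-1}B^\top\in\cT_d$, $B\ne0$ and $2(N-d)+1>|\Sigma|$. Some nonzero scalar $\phi\in\cT_{N-d}$ vanishes on $\Sigma$, and $f_{\phi I}$ is a nonzero null vector of $\cS$ in $\cT_N$ for every input.
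\end{remark}

\section{An Illustrative Example}\label{sec:ex}
The mechanism can be seen without numerical computation. Consider
\[
\dot x=\Bigl(\cos t-\frac{3}{5-4\cos t}\Bigr)x+u,\qquad C=R=1 .
\]
This plant is stable, with characteristic multiplier $e^{-2\pi}$. Take $\Delta=2\pi/3$, $L=3$, and a complete input with random frequencies.

First let $\Lambda=2\pi$, so that $\Sigma=\{0,2\pi/3,4\pi/3\}$. Put $p=5-4\cos t$ and $g=(3+4\cos t)/7$. Then $\beta=gp$ equals $1$ on $\Sigma$. At the complex zeros of $p$ we have $\dot p=\pm3\ii$, so Lemma~\ref{lem:exact} applies with $d=1$ and $\epsilon=-3$. For $N=3$ and all large $E$, the data matrix has full column rank, the residual is exactly zero, and
\[
\hat H_P=(\dot\beta+2\beta\cos t-6g)P,\qquad\hat K_P=\beta P .
\]
The true input coefficient is $1$ at all times, whereas the learned one is $\beta(\pi)=-9/7$ at $t=\pi$. Since $\hat P(s)>0$ for $s<s_f$, the iterated gain $\beta\hat P$ is negative wherever $\cos s<-3/4$. The optimal gain $K^*=P^*$ is positive everywhere.

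Now keep the plant, the input and the windows, and pause between episodes so that $\Lambda=2\pi\sqrt2$. Theorem~\ref{thm:pos} applies almost surely. Since $A$ and $P^*$ are real analytic, $\varepsilon_N$ decays geometrically.

\section{Conclusion}\label{sec:con}
For episodic experiments under the stated assumptions, the effect of adding harmonics to off-policy VI is decided by the ratio of the episode spacing to the period. An irrational ratio gives convergence at the Fourier approximation rate, although the excitation level decays as $N^{-2}$. A rational ratio gives destabilizing gains for generic smooth plants and infinitely many $N$, even with exact full-rank data. The remedy is a change in the timing of the experiment, and the algorithm itself can be kept. We have not treated measurement noise, restarts triggered by the state, or a single uninterrupted trajectory. The negative statements of Theorem~\ref{thm:size} concern the excitation level only. Whether an inadequate $E(\cdot)$ can make the gain diverge for almost every $\rho$ remains open.

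\appendix
\subsection{Proof of Lemma~\ref{lem:input}}
Fix $\tau$ and a nonzero covector $(\xi_0,\xi,\xi_1)\in\mathbb C^m\times\mathbb C^n\times\mathbb C^m$. It annihilates $(v_a,y_a(\tau+D;\tau))$, for an index $a$ in channel $j$, exactly when $\varphi_j(\nu_a)=0$, where
\[
\begin{split}
\varphi_j(\nu)={}&[\xi_0]_j+[\xi_1]_je^{\ii\nu D}\\
&+\int_\tau^{\tau+D}[\xi^\top\Phi(\tau+D,t)B(t)]_j\,e^{\ii\nu(t-\tau)}dt .
\end{split}
\]
This is the Fourier transform of a compactly supported measure, so it is entire. If all $\varphi_j$ vanished identically, the atoms would give $\xi_0=\xi_1=0$, and controllability would give $\xi=0$. Hence some $\varphi_j\not\equiv0$, and it has finitely many zeros in a bounded set. For a complete input, finitely many of the vectors therefore span at $\tau$. Continuity and periodicity in $\tau$ give a common $r_0$.

For random frequencies, nonresonance fails only on countably many hyperplanes. For steering, fix $j$ and regard $\varphi_j$ as depending on $\vartheta=(\tau,[\xi_0]_j,\xi,[\xi_1]_j)\in\mathbb R^{2n+5}$. Each of its $\nu$-derivatives is locally Lipschitz in $(\nu,\vartheta)$. For positive integers $k_1,\dots,k_{2n+6}$, let $\mathcal Z$ be the set of $(\vartheta,\nu_1,\dots,\nu_{2n+6})$ such that each $\nu_a$ is a real zero of $\varphi_j$ of exact order $k_a$. Then $\nu_a$ is a simple zero of $\partial_\nu^{k_a-1}\varphi_j$. Near each point of $\mathcal Z$, any two points of $\mathcal Z$ consequently satisfy $|\nu_a-\nu_a'|\le c'|\vartheta-\vartheta'|$ for a local constant $c'$. So the projection of $\mathcal Z$ to $\mathbb R^{2n+6}$ is a countable union of Lipschitz images of subsets of $\mathbb R^{2n+5}$, and it is a null set. If steering fails, the first $2n+6$ frequencies of some channel lie in one of these countably many null sets.

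\subsection{Proof of Lemma~\ref{lem:rob}}
Only the linearity of $P\mapsto\hat f_P$ and the size of $\delta_\beta$ will be used. We may thus rename $(A_\beta,B_\beta)$ as $(A,B)$ and drop the index $\beta$. Let $\chi(s)$ be the operator norm of $P\mapsto\hat f_P(s)-f_P(s)$. It is periodic, and $\|\chi\|_0\le c\delta$. On bounded sets, the vector fields of \eqref{eq:pre} and \eqref{eq:vi} differ by at most $c(\chi+\chi^2)$. By Gronwall's inequality, for small $\delta$, a bounded solution of \eqref{eq:pre} on an interval of bounded length is followed within $c\delta$ by the solution of \eqref{eq:vi} with the same terminal value.

The derivative at $P^*(s)$ of the flow of \eqref{eq:pre} from $s$ to $s-\theta$ is $X\mapsto\Phi_*^\top(s,s-\theta)X\Phi_*(s,s-\theta)$, where $\Phi_*$ is the transition matrix of the stable system $A-BK^*$. Hence there are $\theta,\varrho>0$ such that, for every $s$, this flow is defined on the $\varrho$-ball about $P^*(s)$ and at least halves the distance to $P^*$. The solution of \eqref{eq:pre} with $P(s_f)=0$ comes within distance less than $\varrho/2$ of $P^*$. It does so within a time bounded independently of $s_f$, by continuity and compactness in the phase of $s_f$.

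Let $d_k$ be the distance from $\hat P$ to $P^*$ after $k$ further steps of length $\theta$. For small $\delta$ we have $d_0\le\varrho$ and, inductively, $d_{k+1}\le d_k/2+c\delta\le\varrho$. So $\hat P$ exists for all $s\le s_f$, and for some $\kappa>0$,
\[
\|\hat P(s)-P^*(s)\|\le c\,(\delta+e^{-2\kappa(s_f-s)}).
\]
On $[0,\bar s]$ this gives
\[
\|\hat f_{\hat P(s)}(s)-f^*(s)\|\le c\,(\chi(s)+\delta+e^{-\kappa s_f}).
\]
The final fit is an orthogonal projection in $L^2(0,\bar s)$ that fixes $\Pi_Nf^*$. Since $\bar s\ge T$, the mean square of a periodic $g$ over $[0,\bar s]$ lies between $\|g\|_0^2/2$ and $2\|g\|_0^2$. Therefore $\|\bar f-\Pi_Nf^*\|_0\le c(\delta+e^{-\kappa s_f}+e_N(f^*))$, and the triangle inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:pos}}
We show that, under \eqref{eq:enough},
\begin{align}
M^{-1/2}|\cS f|&\le c\,(\|f\|_{-1}+N^{-1}\|f\|_0),\label{eq:up}\\
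M^{-1/2}|\cS f|&\ge c^{-1}\|f\|_{-1}.\label{eq:low}
\end{align}
The first inequality is for all continuous $f$, and the second is for $f\in\cT_N$. Multiplication by a periodic Lipschitz function is bounded in $\|\cdot\|_1$, and by duality in $\|\cdot\|_{-1}$. So $f$ and $Q=Q_f$ have equivalent norms $\|\cdot\|_{-1}$ and $\|\cdot\|_0$. Write $Q=\bar Q+\dot F$, with $\bar Q$ constant and $F$ periodic of mean zero. Then
\[
\|\bar Q\|+\|F\|_0\le c\|f\|_{-1},\qquad\|F\|_1\le c\|f\|_0 .
\]

\emph{Step 1: Recovering $f$ from episode integrals.} On $[\tau,\tau+D]$, both $z_a$ and $\partial_tz_a$ are bounded by $c|v_a|$. For any subinterval $[t',t'']$, integration by parts gives
\begin{equation}\label{eq:parts}
\begin{split}
&\Bigl|\int_{t'}^{t''}z_a^\top Qz_b\,dt\Bigr|\\
&\quad\le c|v_a||v_b|\bigl(\|F(t')\|+\|F(t'')\|+\|f\|_{-1}\bigr).
\end{split}
\end{equation}
Define the periodic functions
\[
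G_{ab}(\tau)=e^{-\ii(\nu_a+\nu_b)\tau}\int_\tau^{\tau+D}z_a^\top(t;\tau)Q(t)z_b(t;\tau)\,dt .
\]
We have $\partial_\tau z_a=-e^{\ii\nu_a\tau}Uv_a$, where $U(t,\tau)$ has upper block $\Phi(t,\tau)B(\tau)$ and lower block zero. The integrand vanishes at $t=\tau$, because the state does. Hence
\begin{equation}\label{eq:der}
\begin{split}
&\dot G_{ab}+\ii(\nu_a+\nu_b)G_{ab}=(y_a^\top Qy_b)\big|_{t=\tau+D}\\
&\qquad-\int_\tau^{\tau+D}\bigl(v_a^\top U^\top Qy_b+y_a^\top QUv_b\bigr)dt .
\end{split}
\end{equation}
Together with the definition of $G_{ab}$, this implies
\begin{equation}\label{eq:G1}
\|G_{ab}\|_1\le c|v_a||v_b|\|f\|_0 .
\end{equation}
The matrix with columns $(v_a,y_a(\tau+D;\tau))$, $1\le a\le r_0$, is periodic, $C^1$ and of full row rank. Its pseudoinverse supplies periodic $C^1$ row vectors $w_a(\tau)$ with
\[
\sum_av_aw_a=0,\qquad\sum_ay_a(\tau+D;\tau)w_a=I_{n+m}.
\]
Multiply \eqref{eq:der} by $w_a^\top w_b$ and sum over $a,b$. The integral cancels, and we obtain
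\[
Q(\tau+D)=\sum_{a,b=1}^{r_0}\bigl(\dot G_{ab}+\ii(\nu_a+\nu_b)G_{ab}\bigr)w_a^\top w_b .
\]
Since $\|\dot G_{ab}\|_{-1}\le\omega\|G_{ab}\|_0$, there is $c_*>0$ such that
\begin{equation}\label{eq:coer}
\sum_{1\le a\le b\le r_0}\|G_{ab}\|_0^2\ge c_*^2\|f\|_{-1}^2 .
\end{equation}

\emph{Step 2: Sampling.} Let $r\ge r_0$ and $N'=c_1N$. The constants in Steps 2 and 3 do not depend on $r$ or $c_1$. Write $|g|_E^2=E^{-1}\sum_k\|g(\tau_k)\|^2$. By Lemma~\ref{lem:mv} and \eqref{eq:enough}, for complex $g_\lambda\in\cT_{N'}$, $\lambda\in\Omega_r$,
\begin{equation}\label{eq:frame}
\tfrac12\sum_\lambda\|g_\lambda\|_0^2\le\Bigl|\sum_\lambda e^{\ii\lambda\tau}g_\lambda\Bigr|_E^2\le\tfrac32\sum_\lambda\|g_\lambda\|_0^2 .
\end{equation}
The Dirichlet kernel of degree $N'$ is at least $(2N'+1)/\sqrt2$ on the centered arc of length $T/(4N')$. Applying \eqref{eq:frame} to its translates shows that each arc $J$ of this length contains the phases of at most $3E/(2N'+1)$ episodes. As in \cite{Gal}, partition the period into such arcs and use
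\[
\max_J\|g\|^2\le\frac2{|J|}\int_J\|g\|^2+2|J|\int_J\|\dot g\|^2 .
\]
For every periodic $C^1$ function $g$ this yields
\begin{equation}\label{eq:gal}
|g|_E\le c\,(\|g\|_0+\|g\|_1/N').
\end{equation}
Summing \eqref{eq:parts} over $a,b$, and applying \eqref{eq:gal} to $F(\cdot+l\Delta)$ for $0\le l\le L$, proves \eqref{eq:up}.

\emph{Step 3: The lower bound.} Let $f\in\cT_N$, so that
\begin{equation}\label{eq:inv}
\|f\|_0\le\sqrt2N\|f\|_{-1}.
\end{equation}
The sum of the $L$ entries of $\cS f$ from episode $k$ is $\sigma(\tau_k)$, where $\sigma=\sum_{a,b}e^{\ii(\nu_a+\nu_b)\tau}G_{ab}$. Thus $|\sigma|_E\le LM^{-1/2}|\cS f|$. Put $\zeta_r=\sum_{|a|>r}|v_a|$. By \eqref{eq:parts}, \eqref{eq:gal} and \eqref{eq:inv}, discarding the terms with $\max(|a|,|b|)>r$ changes $|\sigma|_E$ by at most $c\zeta_r\|f\|_{-1}$.

Group the remaining terms as $\sum_{\lambda\in\Omega_r}e^{\ii\lambda\tau}G_\lambda$. For the entry $\lambda=\nu_a+\nu_b$ with $1\le a\le b$, the function $G_\lambda$ is $G_{ab}$ or $2G_{ab}$. By \eqref{eq:G1}, \eqref{eq:gal} and \eqref{eq:inv}, the remainders $G_\lambda-\Pi_{N'}G_\lambda$ have norms summing to at most $(c/c_1)\|f\|_{-1}$, both in $\|\cdot\|_0$ and in $|\cdot|_E$. Now \eqref{eq:frame} and \eqref{eq:coer} give
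\[
|\sigma|_E\ge\bigl(c_*/\sqrt2-c\zeta_r-c/c_1\bigr)\|f\|_{-1}.
\]
Fix $r$ and $c_1$ so that the bracket exceeds $c_*/2$, taking $r=\ell$ if $\ell$ is finite. This proves \eqref{eq:low}, and \eqref{eq:inv} gives $\alpha_{N,M}\ge c^{-1}N^{-2}$. The upper bound on $\alpha_{N,M}$ follows from \eqref{eq:up} with $f=(\cos(N\omega t)I,0)$.

\emph{Step 4: The regression error.} Let $g=\Pi_Nf_P$. The vector $\cS(\hat f_P-g)$ is an orthogonal projection of $\cS(f_P-g)$. Also $\|f_P-g\|_{-1}\le e_N(f_P)/N$. By \eqref{eq:inv}, \eqref{eq:low} and \eqref{eq:up},
\[
\|\hat f_P-g\|_0\le cNM^{-1/2}|\cS(f_P-g)|\le c\,e_N(f_P).
\]
Hence $\delta_1\le c\varepsilon_N$. Lemma~\ref{lem:rob} with $\beta=1$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:size}}
For a), let $t=k\Lambda+l\Delta$ be a window endpoint, with $0\le k<E$ and $0\le l\le L$. Then $qt\equiv ql\Delta\pm kT\langle q\rho\rangle$ modulo $T$, with a fixed sign. These points lie in $L+1$ arcs of total length at most $T/2$. Some phase $t_*$ is therefore at distance at least $T/(4L+4)$ from all of them. Let $\mathcal F$ be the Fej\'er kernel of period $T$, mean one and degree $\lfloor N/q\rfloor$. Put $\phi(t)=\mathcal F(qt-t_*)$ and $f=(\dot\phi I,0)\in\cT_N$. The function $\phi$ is nonnegative, has mean one, and is at most $c$ at every endpoint. Since $x$ and $\dot x$ are bounded on the windows, integration by parts gives $|(\cS f)_j|\le c$. Parseval's identity gives $\|f\|_0^2\ge c^{-1}q^2(N/q)^3$. This proves a).

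In particular, $E(\cdot)$ is not adequate if, for every integer $j\ge1$,
\begin{equation}\label{eq:bad}
\langle q\rho\rangle\le\frac1{(2L+2)E(jq)}\quad\text{for infinitely many }q .
\end{equation}
Indeed, $N=jq$ then gives $N^2\alpha_{N,LE(N)}\le c/j$.

For b), if $\sum1/E(N)=\infty$, then $\sum_q1/E(jq)=\infty$ by monotonicity. Lemma~\ref{lem:kh} gives \eqref{eq:bad} for almost every $\rho$. Suppose instead that the sum converges. A difference of two entries of \eqref{eq:list} has the form $(\lambda+k\omega)\Lambda/2\pi$, where $\lambda$ lies in a finite set, $|k|\le2c_1N$ and $\lambda+k\omega\ne0$. For almost every $\Lambda$, none of these numbers is an integer. For $k\neq0$ put $\psi_k=2/E(\lceil|k|/(2c_1)\rceil)$, which is summable. In a bounded interval, the set of $\Lambda$ with $\langle(\lambda+k\omega)\Lambda/2\pi\rangle<\psi_k$ has measure $O(\psi_k)$ for large $|k|$. By the Borel--Cantelli lemma, almost every $\Lambda$ lies in only finitely many of these sets. Since $\psi_k\ge2/E(N)$ for $0<|k|\le2c_1N$, and $E(N)\to\infty$, condition \eqref{eq:enough} holds for all large $N$.

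For c), if $\rho$ is not badly approximable, then $\liminf_qq\langle q\rho\rangle=0$, so \eqref{eq:bad} holds whenever $E(N)=O(N)$. Conversely, let $\rho$ be badly approximable, and use $2n+6$ frequencies per channel. Consider the frequency vectors that are steering and make the entries of $(\Lambda/2\pi)\Omega_\ell$ distinct modulo $1$. They form an open set, which is nonempty by Lemma~\ref{lem:input}. Choose one for which all $\nu_a\Lambda/2\pi$ are rational, with common denominator $w$. A difference of two entries of \eqref{eq:list} is then $j/w+k\rho$, with $k\ne0$ or $j/w\notin\mathbb Z$. Its distance to $\mathbb Z$ is at least $\langle wk\rho\rangle/w$ if $k\ne0$, and at least $1/w$ if $k=0$. Hence $\inf_NN\gamma(N)>0$.

\subsection{Proof of Lemma~\ref{lem:exact}}
Let $q$ be the denominator of $\rho$ in lowest terms. Fix one of the first $q$ episodes, with starting time $\tau$, and one of its windows $I=[t_0,t_1]$. For $u,u'\in L^2([\tau,\tau+D];\mathbb C^m)$, with responses $z,z'$ from rest, put $\mathcal Q(u,u')=\int_Iz^\top Q_fz'\,dt$. The entry of $\cS f$ for the corresponding window $kq$ episodes later is
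\begin{equation}\label{eq:ap}
\sum_{a,b}e^{\ii(\nu_a+\nu_b)kq\Lambda}\mathcal Q(u_a,u_b).
\end{equation}
This is an absolutely convergent trigonometric series in $k$. Products of such series have mean values, so the two limits exist. The entries depend continuously on the plant, uniformly in $k$, so the limits are continuous.

Now take the plant \eqref{eq:special}. Adding a scalar function times $I$ to $A$ changes each $B_{[k]}$ by a combination of the preceding ones. The rank condition therefore holds at some time, and by analyticity at all but isolated times. So the plant is controllable on every interval. Let $f=(H,K)\in\cT_N$ be a null vector of $\mathcal G_N$. We show that $f=0$.

\emph{Step 1: $f$ comes from a storage function.} The sequence \eqref{eq:ap} has mean square zero. Since $\mathbb Z+\rho\mathbb Z=q^{-1}\mathbb Z$, nonresonance and Parseval's identity give $\mathcal Q(u_a,u_b)=0$ for all $a,b>0$. The $u_a$, $a>0$, span a dense subspace of $L^2$, because the zeros of a nonzero entire function have no finite accumulation point. Hence $\mathcal Q=0$.

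As in the theory of lossless systems \cite{Wil}, let $Y$ solve
\begin{equation}\label{eq:lyap}
\dot Y+A^\top Y+YA=H,\qquad Y(t_1)=0 .
\end{equation}
It is symmetric and analytic on $\mathbb R$. Put $V=RK-B^\top Y$. For $u$ supported in $I$ we have $x(t_0)=0$, and so
\[
0=\mathcal Q(u,u)=2\int_{t_0}^{t_1}\!\!\int_{t_0}^tu^\top(t)V(t)\Phi(t,s)B(s)u(s)\,ds\,dt .
\]
Polarization with inputs of disjoint supports gives $V(t)\Phi(t,s)B(s)=0$ for $t_0<s<t<t_1$. By controllability, $V=0$ on $I$. By analyticity, $YB=K^\top R$ on $\mathbb R$.

\emph{Step 2: $Y$ is rational and vanishes on $\Sigma$.} Equation \eqref{eq:lyap} implies
\[
YB_{[k+1]}=HB_{[k]}-A^\top YB_{[k]}-\tfrac{d}{dt}(YB_{[k]}).
\]
By induction, each $YB_{[k]}$ is a rational function of $e^{\ii\omega t}$ that does not depend on the chosen window. By the rank condition, the same is true of $Y$. Since the window was arbitrary, $Y=0$ on $\Sigma$.

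\emph{Step 3: $p$ divides $Y$.} Suppose $Y\not\equiv0$. The identity
\begin{equation}\label{eq:mero}
\dot Y+A_0^\top Y+YA_0+2\epsilon Y/p=H
\end{equation}
holds between meromorphic functions on $\mathbb C$, and $H$ is entire. At $t_*\in\mathbb C$, let $Y_k(t-t_*)^k$ be the leading Laurent term of $Y$, and let $j\ge0$ be the order of vanishing of $p$. Suppose $k<j$. If $j=0$, the term $\dot Y$ has a pole of higher order than all other terms. If $j\ge2$, the term $2\epsilon Y/p$ does. If $j=1$, then $k\le0$, and the coefficient of $(t-t_*)^{k-1}$ on the left is $(k+2\epsilon/\dot p(t_*))Y_k\ne0$. Each case is a contradiction. Thus $X=Y/p$ is entire and rational in $e^{\ii\omega t}$, so it is a trigonometric polynomial.

\emph{Step 4: Counting degrees.} The highest harmonic on the left of \eqref{eq:mero} comes only from $2\eta\cos(d\omega t)Y$. Hence $\deg X+\deg p+d=\deg H\le N$, so $\deg X\le1$. But $X$ vanishes at three distinct phases, which forces $X=0$, a contradiction. Therefore $Y=0$ and $f=0$.

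Finally, let $N=\deg p+d+1$ and $\beta=gp$. Then
\[
f_{\beta P}=\bigl(\dot\beta P+\beta(A_0^\top P+PA_0)+2\epsilon gP,\ \beta R^{-1}B_0^\top P\bigr)
\]
belongs to $\cT_N$. It has zero residual by \eqref{eq:alias}, so it equals $\hat f_P$ whenever $\Theta$ has full column rank.

\subsection{Proof of Theorem~\ref{thm:neg}}
\emph{Parts a) and b).} The rank condition at a given time defines an open subset of $\mathcal X$. This subset is dense. To see this, choose constant $(A_c,B_c)$ controllable from the first input, and consider $(A+\theta A_c,B+\theta B_c)$. The determinant formed by the first columns of $B_{[0]},\dots,B_{[n-1]}$ is a polynomial in $\theta$ whose leading coefficient is a nonzero Kalman determinant. It follows that, on a residual set, both $(A,B)$ and $(-A,B)$ satisfy the rank condition at all rational times. These pairs are controllable on every interval. Assumption~\ref{as:plant} then holds because $C^\top C>0$, and Lemma~\ref{lem:input} shows that the input is steering.

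The pairs $(A_0,B_0)$ allowed in Lemma~\ref{lem:exact} are also dense: truncate the Fourier series, arrange the rank condition, and add $\eta\cos(d\omega t)I$ with $d$ large and then $\eta$ small. Let $\mathcal O_N$ be the open set of plants with $\mathcal G_N$ nonsingular. Choosing $\deg p\ge N$ and letting $\epsilon\to0$ in \eqref{eq:special} shows that $\mathcal O_N$ is dense. This gives a).

On $\mathcal O_N$, the quantity $\lim_E\delta_\beta$ exists and is continuous in the plant. For $\beta=gp\in\mathcal B$ and $j\ge1$, the set
\[
\mathcal U_{\beta,j}=\bigcup_{N\ge j}\bigl\{(A,B)\in\mathcal O_N:\ \lim_E\delta_\beta<1/j\bigr\}
\]
is therefore open. To prove that it is dense, fix $(A_0,B_0)$ and a large $N\ge j$. Put $k=N-d-1-|\Sigma|$ and
\[
\tilde p=p+\theta\cos(k\omega t)\prod_{t'\in\Sigma}\bigl(1-\cos\omega(t-t')\bigr).
\]
For small $\theta\ne0$, $\tilde p$ is positive of degree $N-d-1$, and $\tilde\beta=g\tilde p\in\mathcal B$ is as close to $\beta$ in $C^1$ as we wish. For the plant $(A_0+(\epsilon/\tilde p)I,B_0)$, Lemma~\ref{lem:exact} gives $\hat f_P=f_{\tilde\beta P}$ for all large $E$. With $\theta$ fixed small enough, this plant lies in $\mathcal U_{\beta,j}$ for all small $\epsilon\ne0$. It tends to $(A_0,B_0)$ in $\mathcal X$ as $\epsilon\to0$, which proves density. Intersect the sets $\mathcal U_{\beta,j}$ over all $j$ and over a countable $C^1$-dense subset of $\mathcal B$. Since $f_{\beta P}$ is continuous in $\beta\in C^1$, this gives b).

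\emph{Part c).} Fix a plant in the residual set just constructed. It suffices to find $\beta\in\mathcal B$ such that $(A_\beta,B_\beta)$ is controllable and
\begin{equation}\label{eq:trace}
\int_0^T\tr(A-BK^*_\beta)\,dt>n\log\mu .
\end{equation}
Indeed, $(A_\beta,C)$ is detectable. By b) and Lemma~\ref{lem:rob}, there are infinitely many $N$ for which \eqref{eq:trace} holds with $\bar K$ in place of $K^*_\beta$, for all large $E$ and $s_f$. By Liouville's formula, the product of the $n$ characteristic multipliers then exceeds $\mu^n$.

Put $W=BR^{-1}B^\top$. If $P^*_\beta$ is the stabilizing solution for $(A_\beta,B_\beta)$, then $Z=e^\beta P^*_\beta$ satisfies
\begin{equation}\label{eq:Z}
-\dot Z=\beta(A^\top Z+ZA)+e^\beta C^\top C-\beta^2e^{-\beta}ZWZ,
\end{equation}
and $\tr(BK^*_\beta)=\beta e^{-\beta}\tr(WZ)$. Equation \eqref{eq:Z} does not involve $\dot\beta$. It is the PRE of the pair $(\beta A,\beta e^{-\beta/2}B)$ with output matrix $e^{\beta/2}C$, obtained by multiplying the state by $e^{-\beta/2}$.

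Choose an interval $J=[t_1,t_2]$ with $0<t_2-t_1<T$ that contains no phase of $\Sigma$. For large $h$, let $\beta_h$ be the periodic step function equal to $-1$ on $J$, to $h$ on $J_h=(t_2,t_2+h^{-2}]$, and to $0$ on the rest of the period. In what follows, $c$ and all $O(\cdot)$ constants are independent of $h$.

There is a uniformly bounded sequence $\beta^{(k)}\in\mathcal B$ tending to $\beta_h$ almost everywhere. To construct it, take $g\in\cT_1$ negative in the interior of $J$ and positive on the rest of the period outside $J$, so that $\beta_h/g\ge0$ almost everywhere. Approximate $\beta_h/g$ almost everywhere by positive continuous periodic functions $p$ with $|g|p\le h+1$ and $gp=1$ on $\Sigma$. Then approximate these uniformly by trigonometric polynomials with the same values on $\Sigma$.

On $J$, the rescaled pairs converge boundedly almost everywhere to the controllable pair $(-A,-e^{1/2}B)$. Their controllability Gramians converge, so they are controllable on $J$ for large $k$. Steering to zero on $J$ with minimum energy bounds the optimal cost. Hence the corresponding solutions of \eqref{eq:Z} satisfy $\limsup_k\|Z^{(k)}(t_1)\|\le c$. Take the trace in \eqref{eq:Z}, drop the last term, and apply Gronwall's inequality backward from $t_1+T$. For fixed $h$, this shows that the $Z^{(k)}$ are uniformly bounded, and hence uniformly Lipschitz. A subsequence converges uniformly to a periodic solution $Z\ge0$ of \eqref{eq:Z} with $\beta=\beta_h$ and $\|Z(t_1)\|\le c$. Along it, $\int_0^T\tr(BK^*_{\beta^{(k)}})\,dt$ tends to
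\begin{equation}\label{eq:limit}
he^{-h}\int_{J_h}\tr(WZ)\,dt-e\int_J\tr(WZ)\,dt .
\end{equation}

Follow $Z$ backward from $t_1+T$. Where $\beta_h=0$ we have $-\dot Z=C^\top C$, so $\|Z(t_2+h^{-2})\|\le c$. On $J_h$, the matrix $P=e^{-h}Z$ satisfies
\[
-\dot P=h(A^\top P+PA)+C^\top C-h^2PWP,
\]
with terminal value $O(e^{-h})$. Gronwall's inequality for $\tr P$ gives $P=O(h^{-2})$ on $J_h$. So the first term in \eqref{eq:limit} is $O(h^{-3})$. Moreover $-\dot P=C^\top C+O(1/h)$ on $J_h$, which gives
\[
Z(t_2)\ge c^{-1}h^{-2}e^hI .
\]
On $J$, $Z$ solves a Riccati equation with positive definite terminal value and state weight, so $Z>0$. By \eqref{eq:Z},
\[
\tfrac{d}{dt}\log\det Z\le2\tr A+e\tr(WZ).
\]
Integrating over $J$, and using the bounds at $t_1$ and $t_2$, we obtain
\[
e\int_J\tr(WZ)\,dt\ge n(h-2\log h)-c .
\]
Thus \eqref{eq:limit} tends to $-\infty$ as $h\to\infty$. Choosing first $h$ and then $k$ large gives \eqref{eq:trace} with $\beta=\beta^{(k)}$, which completes the proof.

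\end{document}
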